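# Lower Bounds for Asynchronous Dynamic Programming with Arbitrary Update Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous dynamic programming algorithm may choose which state, or which single action, to back up next. We determine how much this freedom can save in the worst case. Consider discounted Markov decision problems with $N$ state–action pairs, state-dependent action sets, payoffs in $[0,1]$ and horizon $H=1/(1-\gamma)$, to be solved to accuracy $\delta H$. We assume that $\delta\le1/10$, that $H$ exceeds an absolute constant, and that $N$ exceeds a fixed polynomial in $H/\delta$. The algorithm sees the model only through exact backups. It may choose their order and their value functions adaptively, with unlimited memory and computation. We show the following: 1) A deterministic algorithm must back up $\Omega(NH\log(1/\delta))$ actions in total. So must a randomized algorithm that uses only the maximizing state backups of asynchronous value iteration. 2) A randomized algorithm that backs up single actions needs $\Omega(N\sqrt{H/\log N})$ backups, provided $N\le e^{\sqrt H}$. Algorithms with a fixed update order attain the first bound up to a constant and the second up to logarithmic factors.

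**Keywords:** Markov Decision Problems, Asynchronous, Single-action, Lower Bounds.

## 1 Introduction

Asynchronous dynamic programming (DP) updates the states of a Markovian decision process (MDP) one at a time and in any order (Bertsekas [4]). Singh and Gullapalli [18] built on modified policy iteration (Puterman and Shin [16]) to obtain a finer-grained method, called ASPI, whose updates need not examine all the actions of a state. Other asynchronous methods are given by Bertsekas and Yu [5] and by Tian, Young and Sutton [19]. Much of their appeal is that effort can be spent where it is needed, as in prioritized sweeping (Moore and Atkeson [12]). Yet their general guarantees are no better than that of value iteration, which backs up every action about $H$ times. Could a sufficiently clever order make do with a few backups per action, as Dijkstra's algorithm does for shortest paths?

Earlier lower bounds do not answer this question. Goyal and Grand-Clément [8] and Lee and Ryu [11] count synchronous iterations of methods that obey a span condition. Their examples are deterministic chains, which can be read off with two backups per action. Chen and Wang [6] count reads of stored numbers, whereas one backup aggregates a whole transition distribution. The shortest-path bounds of Eppstein [7] and Atalig et al. [2] restrict what the algorithm may observe. Nor does a bound on the number of sweeps imply a bound on total work: if a problem gives up one layer per sweep, an asynchronous algorithm can work on the current layer alone.

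In this paper, we construct MDPs in which a constant fraction of all actions must be examined again at each of many stages. They yield what are, to our knowledge, the first bounds superlinear in $N$ for unrestricted adaptive use of exact backups. We also give a randomized algorithm showing that the exponent $1/2$ in our second bound is sharp. The best published trade-off that we know, due to Jin, Karmarkar, Sidford and Wang [10], gives the exponent $2/3$ when its samples are drawn using backups.

## 2 Solving Markovian Decision Processes

An MDP has a finite state set $X$, action sets $A(x)$, payoffs $R^a(x)\in[0,1]$, transition probabilities $P^a(x,y)$ and a discount factor $\gamma<1$. Let $N=\sum_x|A(x)|$ and $H=1/(1-\gamma)$. For $V\in\mathbb R^X$, put

$$Q^V(x,a)=R^a(x)+\gamma\sum_{y\in X}P^a(x,y)V(y).$$

Policies are deterministic and stationary, and $V^\pi$ is the discounted value of policy $\pi$. The optimal value function $V^*\in[0,H]^X$ solves $V(x)=\max_aQ^V(x,a)$.

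A *$\delta$-solution* is either a function $V$ with $\|V-V^*\|_\infty\le\delta H$ or a policy $\pi$ with $V^\pi\ge V^*-\delta H$. Our lower bounds accept either kind of output.

## 3 Asynchronous Dynamic Programming

### 3.1 Backup Operators

There are two ways to consult the model. In both, $V$ is any real vector and the answer is exact.

1. A *single-action backup* returns $Q^V(x,a)$. Its cost is 1.
2. A *state backup* returns $\max_aQ^V(x,a)$ and the first maximizing action. Its cost is $|A(x)|$, the number of single-action backups that simulate it.

### 3.2 Asynchronous Algorithms

An *asynchronous algorithm* knows $X$, the action sets and $\gamma$. It chooses each backup, including the vector $V$, as a measurable function of earlier answers and its own randomness. Its cost is the worst-case total cost of its backups. A randomized algorithm must return a $\delta$-solution with probability at least $1/2$. For example,

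- ASPI uses single-action backups. Its operator $L_x^a$ replaces $\pi(x)$ by $a$ if $Q^V(x,a)>Q^V(x,\pi(x))$. Its operator $T_x$ replaces $V(x)$ by $\max(V(x),Q^V(x,\pi(x)))$.
- Asynchronous value iteration (AVI) uses state backups.
- Relaxation, momentum, action elimination and any priority rule computed from earlier backups are all allowed.

Started from $V=0$ and run in round-robin order, ASPI and AVI reduce the error by a factor $\gamma$ per round (see [18, Lemma 5]). Both therefore find a $\delta$-solution at cost $O(NH\log(1/\delta))$.

### 3.3 Hub Problems

All our lower bounds assume that

$$H\ge H_0,\qquad 0<\delta\le 1/10,\qquad N\ge(H/\delta)^{60},\tag{1}$$

where $H_0$ is a sufficiently large absolute constant. We have not optimized the exponent. Define

$$G=\lceil H\ln(4/\delta)\rceil,\quad \ell=\lceil\ln N\rceil,\quad w=\lceil 64G^2/\delta\rceil,$$
$$k=w^2\ell,\quad d=kw,\quad n=d^4,\quad M=\lfloor N/(2n)\rfloor.$$

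By (1), $w\le(H/\delta)^3$ and $d^6\le N/8$. Hence $M>d^2$ and $nM\ge N/4$.

A *port* is one of the $d$ elements of $[k]\times[w]$. A *word* $y\in[w]^k$ determines the set of ports $Y(y)=\{(i,y_i):i\in[k]\}$. Let $u_y$ be the uniform distribution on $Y(y)$ and $u$ the uniform distribution on all ports, so that $u(Y(y))=1/w$.

A list of words is *separated* if any two agree in at most $2k/w$ positions. By Chernoff's bound, a list of at most $N$ independent uniform words fails to be separated with probability at most $N^2e^{-w\ell/3}$.

A *hub problem* has $n$ hubs, labelled by a separated list of words called the *codebook*. We write $Y(z)$ and $u_z$ for the set and distribution given by the word of hub $z$. There are three kinds of states:

1. Each *hub* $x$ has $M$ actions, called *rows*. A row is a distribution on ports; it draws a port $j$ and moves to the spoke $(x,j)$. One hub $z_0$ has an extra action that stays at $z_0$ and pays 1.
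2. Each *spoke* $(x,j)$ has two actions: return to $x$, or move to port $j$.
3. Each *port* $j$ may stay where it is, or move to any hub $z$ with $j\in Y(z)$.

All other payoffs are zero. There are at most $3d^5$ states and at most $nM+5nd\le N$ state–action pairs. Our lower bounds hold even if the algorithm is told everything except the rows.

Distinct hubs $z_1,\dots,z_\tau$, other than $z_0$, form a *spine of strength $p$* if $\tau\le(pH/8)\ln(1/(4\delta))$ and:

*S*1) For each $t\le\tau$, some row of $z_t$ puts mass at least $p$ on $Y(z_{t-1})$.

*S*2) There is a set $Z\supseteq\{z_0,\dots,z_\tau\}$ of at most $G+1$ hubs such that, from any hub outside $Z$, every policy reaches $z_0$ within $G$ steps with probability at most $4G(G+1)/w$.

### 3.4 Complexity Results

Two lemmas show that solving a hub problem requires finding its spine.

**Lemma 1:** In a hub problem with a spine, $V^*(z_t)\ge4\delta H$ for all $t\le\tau$, and $V^*(z)\le\delta H/2$ for every hub $z\notin Z$.

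**Proof:** Take the row given by *S*1. Leave through the ports of $Y(z_{t-1})$ with probability $p$, and otherwise return. This gives

$$V^*(z_t)\ge\gamma^3pV^*(z_{t-1})+\gamma^2(1-p)V^*(z_t).$$

Since $1-\gamma^2(1-p)\le p+2/H$ and $\gamma\ge e^{-2/H}$, we obtain $V^*(z_t)\ge e^{-8/(pH)}V^*(z_{t-1})$. The first claim follows from $V^*(z_0)=H$. For $z\notin Z$, *S*2 gives

$$V^*(z)\le H\big(\gamma^G+4G(G+1)/w\big)\le H(\delta/4+\delta/8).$$

Q.E.D.

**Lemma 2:** From a $\delta$-solution of a hub problem with a spine, one can compute, without further backups, a list of at most $d$ hubs that contains the spine.

**Proof:** Given a value function $V$, list the hubs with $V\ge3\delta H$. By Lemma 1 this list contains the spine and lies in $Z$.

Given a policy $\pi$, list the hubs that it selects at ports. Fix $t\le\tau$. The codebook is separated and $2G<w$, so some port $j\in Y(z_t)$ lies in no other $Y(z)$ with $z\in Z$. By Lemma 1, $V^*(j)\ge2\delta H$. If $\pi$ did not select $z_t$ at $j$, then $V^\pi(j)\le\delta H/2$, a contradiction. Q.E.D.

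Below, $c>0$ is an absolute constant, and the algorithm must handle all MDPs with horizon $H$ and at most $N$ state–action pairs.

**Theorem 1:** Under (1), every deterministic asynchronous algorithm that finds a $\delta$-solution has cost at least $cNH\ln(1/\delta)$.

**Theorem 2:** Under (1), every randomized asynchronous algorithm that finds a $\delta$-solution using only state backups has cost at least $cNH\ln(1/\delta)$.

**Theorem 3:** Under (1), and if $N\le e^{\sqrt H}$, every randomized asynchronous algorithm that finds a $\delta$-solution has cost at least $cN\sqrt{H/\ln N}$.

**Proof:** The proofs are in Appendices A–D. The idea is that, once $z_{t-1}$ is known, any of the $nM$ rows could be the one that leads to it. Each step along the spine therefore takes a new search through most of the model.

For Theorem 3, each useful row hides a small mass $\theta$ on its target set. Finding that mass without knowing the target takes roughly $1/\theta$ backups per row. The spokes let a policy retry the row until it succeeds, so the spine can have length about $\theta H$. These quantities balance near $\sqrt H$. Every hub is given such a row, so that discovering one does not identify the spine.

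**Corollary 1:** Theorems 1 and 3 remain true if the algorithm may also obtain $V^\pi$ exactly, for any policy $\pi$, at cost $|X|$.

**Proof:** In a hub problem a policy uses at most $n$ unknown rows. Reading them completely takes $nd\le|X|$ single-action backups. Q.E.D.

**Theorem 4:** For every MDP with $H\ge4$ and every $\delta\in(0,1)$, a randomized algorithm finds a $\delta$-solution of each kind with probability at least $2/3$, using $O(N\sqrt H\log^3(2NH/\delta))$ single-action backups. The order in which it visits state–action pairs is fixed in advance.

The proof is in Appendix E.

## 4 Discussion

ASPI offers two freedoms, and the results above assign a worst-case value to each.

1. The freedom to choose the order is worth at most a constant factor for deterministic algorithms and for state backups. For randomized single-action algorithms it is worth at most logarithmic factors. In particular, round-robin ASPI is optimal up to a constant among deterministic algorithms. Good orders do exist: cycling through $L_x^{\pi^*(x)}$ and $T_x$ solves any MDP in $O(|X|H\log(1/\delta))$ operations. The expense lies in finding one.
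2. The freedom to see single actions is worth a factor of $\sqrt H$, up to logarithms, and only a randomized algorithm can collect it.

These conclusions hold in the stated parameter ranges and count only backups. The hard problems have stochastic transitions with large supports and action sets of unequal sizes. They do not rule out large gains from prioritization on structured problems. We also leave open the case in which an algorithm may ask for short nonlinear summaries of a transition distribution.

## A. Proof of Theorem 1

Let $\tau=\lfloor(H/16)\ln(1/(4\delta))\rfloor$, which is $\Omega(H\ln(1/\delta))$. For a subspace $S\subseteq\mathbb R^d$ containing the constants, let $E(S)$ be the set of hubs $z$ for which some $v\in S$ satisfies $v\ge1_{Y(z)}$ and $\langle u,v\rangle\le1/2$. Linear programming duality gives

$$\max\{P(Y(z)):P\ge0,\ P-u\perp S\}=\min\{\langle u,v\rangle:v\in S,\ v\ge1_{Y(z)}\}.\tag{2}$$

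So if $z\notin E(S)$, some distribution agrees with $u$ on $S$ and has mass at least $1/2$ on $Y(z)$.

**Lemma 3:** There is a codebook for which $|E(S)|<d$ whenever $\dim S\le\tau+1$.

**Proof:** Choose the words independently and uniformly. Suppose that $d$ hubs lie in some $E(S)$, with witnesses $v_z\in[0,d/2]^d$. Among the witnesses choose a basis of their span with maximum volume (a barycentric spanner [3]). By Cramer's rule, each $v_z$ is a combination of these at most $\tau+1$ vectors with coefficients in $[-1,1]$.

Round the basis entries and coefficients to multiples of $d^{-3}$. The resulting vectors $\tilde v_z$ are within $0.1$ of $v_z$ in every entry. The set $\{\tilde v_z\ge0.9\}$ contains $Y(z)$. It also lies in $\{v_z\ge0.8\}$, so it has at most $5d/8$ elements.

There are at most $d^{8(\tau+1)d}$ rounded descriptions and $d^{4d}$ choices of hubs. By the inequality of arithmetic and geometric means, a fixed set of at most $5d/8$ ports contains a random $Y(z)$ with probability at most $(5/8)^k$. The failure probability is thus at most $\big(d^{8\tau+12}(5/8)^k\big)^d<1/2$. Some separated list therefore succeeds. Q.E.D.

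**Proof of Theorem 1:** Suppose that the algorithm makes at most $nM\tau/100$ single-action backups. An adversary answers as if every row were $u$, except for rows that it has *fixed*.

For each row, let $S$ be the span of the constants and of the vectors used in its backups, restricted to the spokes of its hub. Call the row *overloaded* if it has had more than $\tau$ backups. At most $nM/100$ rows are ever overloaded. A row is *blocked for $z$* if it is fixed, is overloaded, or has $z\in E(S)$.

Stage $t=1,\dots,\tau$ begins with at most $nM/4$ rows blocked for $z_{t-1}$. For $t=1$ there are none. The stage ends when at least $nM/2$ rows are blocked for $z_{t-1}$, or when the algorithm has halted. A backup affects only one row, so at that moment at least $n/3$ hubs have an unblocked row. Among them choose a hub $z_t$ that

- differs from $z_0,\dots,z_{t-1}$;
- lies in $E(S)$ for at most $nM/8$ rows that are not overloaded; and
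- is absent from the list of Lemma 2, truncated to $d$ entries, if the algorithm has halted.

By Lemma 3 these conditions exclude at most $\tau+8d+d<n/3$ hubs. Using (2), fix an unblocked row of $z_t$ to a distribution consistent with all past answers and with mass at least $1/2$ on $Y(z_{t-1})$. At most $nM/8+nM/100+\tau\le nM/4$ rows are now blocked for $z_t$, as the next stage requires.

A stage that ends before the algorithm halts uses at least $nM/4$ backups. Hence $z_\tau$ is chosen after the algorithm halts, and it is not listed.

In the final MDP, *S*1 holds with $p=1/2$. Take $Z=\{z_0,\dots,z_\tau\}$. Every row outside $Z$ equals $u$ and has mass at most $(G+1)/w$ on $\bigcup_{z\in Z}Y(z)$, so *S*2 holds. This contradicts Lemma 2. Q.E.D.

## B. A Search Game

Theorems 2 and 3 reduce to the following game. It is related to pointer chasing (Nisan and Wigderson [14]), but it measures total work and places no limit on rounds.

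Let $f$ be a uniformly random cyclic permutation of the $n$ hubs, and put $z_t=f^{-t}(z_0)$. Each hub has an independent uniform *slot* $s(x)\in[J]$. To *reveal* $x$ is to disclose $f(x)$ and $s(x)$. Initially each hub is revealed independently with probability $\eta=1/100$.

A *test* $(x,a,E)$ names a hub, a slot and a set of hubs; its *size* is $|E|$. It *hits* if $a=s(x)$ and $f(x)\in E$, and then $x$ is revealed. Otherwise the player learns only that it missed.

**Lemma 4:** Let $\epsilon=1/2000$ and $1\le\tau\le n/20-2$. Suppose a player makes at most $\epsilon nJ\tau$ tests, of total size at most $\epsilon n^2J$, and then lists at most $\epsilon n$ hubs. The list contains $z_1,\dots,z_\tau$ with probability less than $1/3$.

**Proof:** Finish by testing every slot of every listed hub against the set of all hubs. The two budgets still hold with $\epsilon'=2\epsilon$. It suffices to bound the probability that all of $z_1,\dots,z_\tau$ are revealed. Tests at hubs already revealed give no information and are ignored.

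The revealed links split the cycle into directed paths, called *segments*. Each runs from a *tail*, whose preimage is unrevealed, to a *head*, which is itself unrevealed. The *load* of a head is the total size of the tests made at it. The load of a tail is the number of tests whose sets contained it.

We give extra information after each test. Any head with load above $nJ/20$ is revealed, and so is the preimage of any tail with load above $nJ/20$. We stop the game if the number $m$ of segments falls below $3n/4$.

*The conditional law.* Condition on all information available before a test. For a head $x$ and a tail $z$, let $W(x,z)$ be the fraction of slots $a$ for which no earlier test $(x,a,E)$ had $z\in E$. A cyclic order of the segments has probability proportional to its *weight*, the product of $W$ over its $m$ links. By the load bounds, every row sum and column sum of $1-W$ is at most $n/20$.

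Fix any segment $\sigma_0$, and number the others so that the head of $\sigma_i$ maps to the tail of $\sigma_{i-1}$, with indices modulo $m$. We claim that, for $1\le j\le\tau$,

$$\Pr[\sigma_j=\sigma,\ s(\mathrm{head}\,\sigma)=a,\ \sigma_{j-1}=\sigma']\le\frac2{nJ}\Pr[\sigma_{j-1}=\sigma'].\tag{3}$$

Take an order with $\sigma_j=\sigma$ and $\sigma_{j-1}=\sigma'$, and let $b$ be its weight with the link leaving $\sigma$ omitted. Before normalization, it contributes at most $b/J$ to the left side.

For $\tau+2\le i\le m-1$, exchange $\sigma_j$ and $\sigma_i$. The new order has weight at least $b$ times the product of $W$ over the four new links

$$\sigma_i\to\sigma_{j-1},\qquad\sigma_{j+1}\to\sigma_i,\qquad\sigma\to\sigma_{i-1},\qquad\sigma_{i+1}\to\sigma.$$

That product is at least one minus the sum of the four values of $1-W$. As $i$ varies, each link runs over distinct entries of one row or column. The new weights therefore sum to at least $b(m-\tau-2-4n/20)\ge bn/2$. Each new order still has $\sigma'$ in position $j-1$, and it determines both $i$ and the original order. Summing over the original orders proves (3).

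*One test.* Apply (3) with $j=1$ to each segment whose tail lies in $E$. This shows that the test hits with probability at most $2|E|/(nJ)$.

Now let $\sigma_0$ contain $z_0$. Summing (3) gives $\Pr[\sigma_j=\sigma]\le2/n$. Every unrevealed spine hub is the head of some $\sigma_j$ with $1\le j\le\tau$, and its image is the tail of $\sigma_{j-1}$. Treating the tail of $\sigma_0$ separately, we find:

- The test hits at a spine hub with probability at most $2/(nJ)+4\tau|E|/(n^2J)$.
- It adds expected load at most $2\tau|E|/n$ to heads on the spine.
- It adds expected load at most $1+2\tau|E|/n$ to tails whose preimages are on the spine.

*All tests.* Sum these bounds over the stopped game. The expected numbers of spine hubs revealed initially, by hits, by head loads and by tail loads are at most $\eta\tau$, $6\epsilon'\tau$, $40\epsilon'\tau$ and $60\epsilon'\tau$. For all hubs, the corresponding bounds are $\eta n$, $2\epsilon'n$, $20\epsilon'n$ and $20\epsilon'n$. By Markov's inequality, the probability that the whole spine is revealed or the game is stopped is at most

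$$(\eta+106\epsilon')+4(\eta+42\epsilon')=0.324.$$

Q.E.D.

**Fact 1:** Suppose every row of every hub $x$ has mass at most $4/w$ on $Y(z)$ for each $z\ne f(x)$. Then *S*2 holds with $Z=\{z_0,\dots,z_G\}$.

**Proof:** Call a move from $x$ a shortcut if it draws a port in $Y(z)$ for some $z\in Z\setminus\{f(x)\}$. Each move is a shortcut with probability at most $4(G+1)/w$. Without a shortcut, the next hub is $x$, is $f(x)$, or lies outside $Z$. Reaching $z_0$ from outside $Z$ then requires passing through all of $z_G,\dots,z_1$, which takes more than $G$ steps. Q.E.D.

We also use Sauer's lemma in the following form: halfspaces of $\mathbb R^d$ cut at most $q^{d+2}$ distinct subsets from $q\ge2$ points.

## C. Proof of Theorem 2

Let $\tau$ be as in Appendix A. Take a separated list of $n+d^2$ words. Choose $d^2$ of them at random as *decoys*, and use the rest as the codebook.

We apply the $\epsilon$-net argument of Haussler and Welzl [9] to the points $u_y$. A given subset of more than $2n/w^2$ points contains no decoy with probability at most $e^{-d^2/w^2}=e^{-dw\ell}$. Halfspaces cut out at most $(2n)^{d+2}\le e^{2d\ell}$ subsets. We can therefore fix the decoys so that, for every $v\in\mathbb R^d$, the set

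$$E(v)=\{z:\langle u_z,v\rangle>\langle u_y,v\rangle\text{ for every decoy }y\}$$

has at most $2n/w^2$ elements.

Draw $f$ as in the game. At every hub $x$, let the first $M-1$ rows run through the decoy distributions, with repetitions, and let the last row be $u_{f(x)}$. Then *S*1 holds with $p=1$, and *S*2 holds by Fact 1.

A player of the game with $J=1$ can simulate the algorithm. For a state backup at an unrevealed hub $x$, let $v$ be the restriction of $V$ to the spokes of $x$, and test $(x,1,E(v))$. After a miss, the last row does not affect the answer. After a hit, that row is known. All other backups can be answered directly.

An algorithm of cost at most $\epsilon nM\tau$ thus gives at most $\epsilon n\tau$ tests, of total size at most $2\epsilon n^2\tau/w^2\le\epsilon n^2$. By Lemma 2, with probability at least $1/2$ it lists the spine among $d\le\epsilon n$ hubs. This contradicts Lemma 4. Q.E.D.

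## D. Proof of Theorem 3

It suffices to take $\delta=1/10$. Put

$$\theta=1/\sqrt{H\ell},\qquad\tau=\lfloor5\cdot10^{-6}\sqrt{H/\ell}\rfloor.$$

Since $\ell\le\sqrt H+1$, we have $\tau\ge1$. Also $9\tau\ell\theta\le\eta^2/2$, and $\tau$ is an admissible spine length for $p=\theta/4$. Terms written $o(1)$ tend to zero as $H\to\infty$, uniformly in $N$.

Let $\mu$ be the uniform law on words. Let $\mu_y$ be the law of a word that independently copies each coordinate of $y$ with probability $\theta$ and otherwise draws it uniformly. Write $\mu_z$ when $y$ is the word of hub $z$. The next fact is an elementary form of reverse hypercontractivity (compare [13]).

**Fact 2:** If $\theta\ln(1/\mu(C))\le\eta^2/2$, then the set $D=\{y:\mu_y(C)<(1-\eta)\mu(C)\}$ satisfies $\mu(D)\le e^{-\eta^2/(2\theta)}$.

**Proof:** Assume $D$ is nonempty. Draw $y\sim\mu$ and $\omega\sim\mu_y$, and let $I$ be the set of copied coordinates. Let $g_I$ and $h_I$ be the densities, relative to uniform, of the $I$-marginals of the uniform laws on $D$ and $C$. Then

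$$1-\eta>\frac{\Pr[y\in D,\ \omega\in C]}{\mu(D)\mu(C)}=\mathbb E[g_Ih_I]\ge1-\mathbb E(1-g_I)^+-\mathbb E(1-h_I)^+.$$

Shearer's inequality says that the expected entropy of an $I$-marginal is at least $\theta$ times the full entropy. So the expected relative entropy of $g_I$ is at most $\theta\ln(1/\mu(D))$. Pinsker's and Jensen's inequalities give

$$\mathbb E(1-g_I)^+\le\sqrt{\theta\ln(1/\mu(D))/2}.$$

In the same way, $\mathbb E(1-h_I)^+\le\eta/2$. Hence $\theta\ln(1/\mu(D))>\eta^2/2$. Q.E.D.

A *cell* is the set of words $\omega$ satisfying at most $\tau$ constraints of the form $b\le\langle u_\omega,v\rangle<b'$. For a cell $C$, let

$$E(C)=\{z:\mu_z(C)<(1-\eta)\mu(C)\}.$$

**Lemma 5:** There is a codebook for which $|E(C)|\le d^3$ for every cell with $\mu(C)\ge N^{-9\tau}$.

**Proof:** Choose the words independently and uniformly, and fix such a cell. By Fact 2, each hub lies in $E(C)$ independently with probability at most $e^{-\eta^2\sqrt{H\ell}/2}\le N^{-2}$. Thus $\Pr[|E(C)|\ge d^3]\le(nN^{-2})^{d^3}\le N^{-d^3}$. By Sauer's lemma there are at most $w^{2\tau k(d+2)}\le N^{4d^2}$ cells. A union bound leaves a separated list with the required property. Q.E.D.

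**Proof of Theorem 3:** Suppose the algorithm makes at most $K=\lfloor\epsilon nM\tau/2\rfloor\le N^2$ single-action backups. We cut it off after $K$ backups whatever answers it receives.

*The random MDP.* Fix the codebook of Lemma 5, and draw $f$ and $s$ as in the game with $J=M$. Independently for each row $(x,a)$, draw a word $\omega$ from $\mu_{f(x)}$ if $a=s(x)$, and from $\mu$ otherwise. The row is

$$P=\tfrac12u_\omega+\tfrac12(u+N^{-3}g),$$

where $g$ is an independent standard Gaussian vector in the subspace of $\mathbb R^d$ whose entries sum to zero. With probability $1-o(1)$, all of the following hold:

- Every entry of every $N^{-3}g$ has absolute value at most $1/d$. By Chebyshev's inequality, each of the at most $N^2$ entries fails with probability at most $N^{-4}$.
- The word of each row $(x,s(x))$ agrees with that of $f(x)$ in at least $\theta k/2$ positions. By Chernoff's bound, each fails with probability at most $e^{-\theta k/8}\le e^{-w\ell/8}$.
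- The word of each row at $x$ agrees with that of each $z\ne f(x)$ in at most $4k/w$ positions. The mean is at most $2k/w$, so each pair fails with probability at most $e^{-2w\ell/3}$.

On this event the rows are distributions, *S*1 holds with $p=\theta/4$, and *S*2 holds by Fact 1.

*Rounding the answers.* We use the Gaussian term to limit the information in an exact answer, an idea from sparse recovery [15]. By Gram–Schmidt, we may assume that each backup of a row asks for $\langle P,v\rangle$, where $v$ is a unit vector orthogonal to the constants and to that row's earlier vectors. Twice the answer is $\langle u_\omega,v\rangle+N^{-3}\xi$, where $\xi$ is a fresh standard normal variable.

Round $\langle u_\omega,v\rangle$ down to a multiple of $N^{-6}$. Given the words, this changes the law of each answer by at most $N^{-3}$ in total variation, and that of the whole run by at most $1/N$. The algorithm can supply $\xi$ itself. We may therefore assume that it receives only the rounded number, which has at most $3N^6$ possible values.

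*Playing the game.* The history $h$ of questions and rounded answers at a row determines the set $C_h$ of consistent words. If $h$ has length at most $\tau$, let $F(h)$ be the union of $E(C_{h'})$ over the prefixes $h'$ of $h$, including $h$ itself. For longer histories, let $F(h)$ contain all hubs. Put

$$m_z(h)=(1-\eta)\mu(C_h)\,1[z\notin F(h)],$$

so that $m_z(h)\le\mu_z(C_h)$.

Call row $(x,s(x))$ *caught* if $x$ was revealed initially or a test at that row has hit. No other row is ever caught. The player answers a backup of row $(x,a)$ with history $h$ as follows:

1. If the row is not caught, propose an extension $h'$ with probability $\mu(C_{h'})/\mu(C_h)$, and test $(x,a,F(h')\setminus F(h))$. If the test misses, return the proposed answer.
2. If the row is caught, now or earlier, then $z=f(x)$ is known. Return an extension $h'$ drawn with probability proportional to $\mu_z(C_{h'})-m_z(h')$.

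We check that the answers have the correct law given $f$ and $s$. This is immediate when $a\ne s(x)$. When $a=s(x)$, induction shows that the row has history $h$ and is uncaught with probability $m_z(h)$, and has history $h$ and is caught with probability $\mu_z(C_h)-m_z(h)$. Indeed, both statements hold for the empty history, and step 1 preserves the first. The mass that reaches step 2 is

$$\mu_z(C_h)-\sum_{h'}m_z(h')=\sum_{h'}\big(\mu_z(C_{h'})-m_z(h')\big),$$

so step 2 preserves the second. Given $f$ and $s$, different rows use independent randomness. The joint law is therefore correct under any adaptive order.

*The budget.* The player gives up if it draws a proposal whose conditional probability is below $N^{-9}$. This happens with probability at most $3KN^{-3}=o(1)$. Otherwise Lemma 5 applies to each of the first $\tau$ proposals at a row, so those tests have size at most $d^3$. At most $K/\tau$ rows receive more than $\tau$ backups, and each adds total size at most $n$.

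The player thus makes at most $K$ tests, of total size at most $Kd^3+Kn/\tau\le\epsilon n^2M$. By Lemma 2, it lists the spine among $d\le\epsilon n$ hubs with probability at least $1/2-o(1)$. This contradicts Lemma 4. Since $nM\ge N/4$, the theorem follows. Q.E.D.

## E. Proof of Theorem 4

The notation of Section 3.3 is not used here. The reduction to a shorter horizon and the reuse of samples follow Jin et al. [10]. One-sided variance-reduced iterations appear in [17, 20], and the device of pinning one state's value is adapted from Agarwal, Kakade and Yang [1].

A backup with $V=0$ gives a payoff, and a backup with an indicator function gives the probability of a set. By bisection, $\lceil\log_2|X|\rceil$ backups produce an exact sample of the next state.

Let $h=\sqrt H$ and $\beta=1-1/h$. Consider an MDP with the same transitions, discount $\beta$, known payoffs $r$ and optimal value $U^*$. For a given pair $(x,a)$, write $PU=\sum_yP^a(x,y)U(y)$. Call $U$ an *upper solution* if $U(x)\ge r(x,a)+\beta PU$ for every pair.

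**Lemma 6:** Let $U$ be an upper solution with $U-U^*\le D$, for a known $D>0$, and let $\lambda\ge1$. Take $m=\lceil80h\lambda\rceil$ samples per pair, independent of $r$ and $U$. With one more backup per pair, we can compute an upper solution $U'$ with $U'-U^*\le7D/8$, except with probability $4N(m+2)e^{-\lambda}$.

**Proof:** Scale so that $D=1$, and compute the slacks $b(x,a)=U(x)-r(x,a)-\beta PU\ge0$. Call $W$ *feasible for $P$* if $W(x)\le b(x,a)+\beta PW$ for all pairs. This holds exactly when $U-W$ is an upper solution. In particular, $W^*=U-U^*\in[0,1]^X$ is feasible.

Let $\hat P$ be the empirical transition law, and let $\hat W\in[0,1]^X$ solve

$$\hat W(x)=\min\Big(1,\ \min_a\big[b(x,a)+\beta\hat P\hat W\big]\Big).\tag{4}$$

It is the largest function bounded above by 1 that is feasible for $\hat P$.

Put $\phi(t)=t/2+t^2/4$. On $[0,1]$ this function is increasing, convex and 1-Lipschitz. Fix a pair and a function $W\in[0,1]^X$, and let $\nu$ be the variance of $W$ under $P$. Then $P\phi(W)=\phi(PW)+\nu/4$. By Bernstein's inequality, except with probability $4e^{-\lambda}$, the sampling errors of $W$ and $\phi(W)$ are both at most

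$$\sqrt{2\nu\lambda/m}+\lambda/m\le\nu/4+3\lambda/m.$$

In that case

$$\phi(\hat PW)\le P\phi(W)+3\lambda/m,\qquad\phi(PW)\le\hat P\phi(W)+3\lambda/m.\tag{5}$$

We can apply (5) directly to $W^*$. To treat $\hat W$, let $\hat W^{x,t}$ solve (4) with its value at $x$ pinned to $t$. This function is independent of the samples at $x$, is 1-Lipschitz in $t$, and equals $\hat W$ when $t=\hat W(x)$. A union bound over pairs and over $t\in\{0,1/m,\dots,1\}$ gives (5) for both $W^*$ and $\hat W$, with error term $5\lambda/m\le1/(16h)$ and the stated failure probability.

Since $b\ge0$ and $\phi(\beta t)\le\beta\phi(t)$,

$$\phi(\hat W(x))\le b(x,a)+\beta\phi(\hat P\hat W)\le b(x,a)+\beta P\phi(\hat W)+\frac1{16h}.$$

Hence $\phi(\hat W)-1/16$ is feasible for $P$, and $U'=U-\phi(\hat W)+1/16$ is an upper solution. By the same calculation, $\phi(W^*)-1/16$ is feasible for $\hat P$, so it is at most $\hat W$. Using $\phi(t)\ge t/2$ twice gives $\phi(\hat W)\ge W^*/4-1/32$. Therefore $U'-U^*\le3/4+3/32\le7/8$. Q.E.D.

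**Proof of Theorem 4:** For $V\in[0,H]^X$, let $\Phi(V)$ be the optimal value for discount $\beta$ and payoffs $R+(\gamma-\beta)PV$. These payoffs lie in $[0,H/h]$, so the constant $H$ is an upper solution. The map $\Phi$ preserves $[0,H]^X$, fixes $V^*$, and contracts by the factor $(\gamma-\beta)h=1-1/h$.

Let $I=\lceil h\ln(8H/\delta)\rceil$ and $\Delta=\delta/(4h)$. Define an ideal sequence starting at $V_0=0$. To obtain $V_{i+1}$, round $\Phi(V_i)$ to a grid of spacing $\Delta$ with a fresh uniform shift, and clip to $[0,H]$. Then

$$\|V_I-V^*\|_\infty\le He^{-I/h}+h\Delta\le\delta/2.$$

A greedy policy for $V_I$ loses at most $2H\|V_I-V^*\|_\infty\le\delta H$.

Let $\zeta=\Delta/(20NI)$ and $J=\lceil\log_{8/7}(H/\zeta)\rceil$. The algorithm draws $J$ batches of $m$ samples per pair, once. To approximate $\Phi(V_i)$, it starts from $U=H$ and applies Lemma 6 $J$ times, using batch $j$ at step $j$. It then rounds and clips as above.

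The ideal sequence is independent of the samples. When the inner procedure is run on the ideal $V_i$, its input at step $j$ depends only on the shifts and on earlier batches, so Lemma 6 applies. With $\lambda=O(\log(2NH/\delta))$, all $IJ$ applications succeed with probability at least $9/10$, and every $\Phi(V_i)$ is found within $\zeta$.

The probability that any entry of any $\Phi(V_i)$ lies within $\zeta$ of a rounding boundary is at most $2NI\zeta/\Delta=1/10$. Outside these two failure events, induction shows that the computed sequence equals the ideal one.

Sampling uses $NJm\lceil\log_2|X|\rceil$ backups, and the remaining steps use $O(NIJ)$. Both are $O(N\sqrt H\log^3(2NH/\delta))$, and the pairs can be visited in a fixed order. Q.E.D.
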